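# Two Costs Suffice: A Short Convergence Proof for the Decomposed $K$-valued (1+1)-EA

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary search can assign $K$ shared modules to $L$ locations of a network, and it speeds up when the assignment is split into $D$ separately scored parts. How much machinery does it take to prove this speed-up? The proof of Meyerson and Miikkulainen relies on Witt's analysis of linear functions. This paper gives a self-contained proof that fits on one page. Each wrong location is charged 1 or 2, and the effect of selection is bounded by an inequality that holds outcome by outcome, so no probability is ever conditioned on acceptance. The resulting bound on the expected time, $15K\frac{L}{D}(\ln L+2)$, implies the original theorem, replaces its product of logarithms by their sum, and is tight up to a constant factor. The companion $O(\log L)$ theorem for proportional sampling also receives a short proof.

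## 1 Introduction

Few search methods are simpler than the (1+1)-EA, which mutates its current solution and keeps the better of the two. Its analysis is less simple, even when the score is linear. One valuable correction can pay for many new errors, so a step that improves the score can move far from the optimum.

This difficulty underlies the main theorem on Modular Universal Reparameterization (MUiR) [11, Theorem 3.1]. The theorem states that, for linear scores, the decomposed $K$-valued (1+1)-EA has expected time

$$O\!\left(\frac{KL(\log L-\log D)\log D}{D}\right). \tag{1}$$

Its proof asks the reader to repeat Witt's argument [12] with $K$-valued variables, and then bounds the slowest of $D$ runs by comparison with exponential random variables.

Is such a detailed account of selection needed? This paper shows that two crude facts are enough. An offspring that only corrects errors is accepted, and a single correction cannot pay for damage of greater weight. If errors in roughly the top fifth of the weights are counted twice, these facts make the expected error count shrink geometrically. Summing the count over all $D$ parts then proves the theorem.

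## 2 Problem Statement and Related Work

The setting is that of [11]. A mapping $\psi$ assigns one of $K$ modules to each of $L$ locations. It is split into $D$ submappings $\psi_d$ of length $n=L/D$, with scores

$$h_d(\psi_d)=\sum_{\ell=1}^{n} w_{d\ell}\, I\big(\psi_d(\ell)=\psi_d^\star(\ell)\big).$$

Here all $w_{d\ell}>0$, $I$ is the indicator function, and $\psi^\star$ is the target. In each iteration, every submapping creates one offspring: each location is independently redrawn with probability $1/n$, uniformly from the $K$ modules. The higher-scoring of parent and offspring survives, with ties broken arbitrarily. Let $\tau$ be the number of iterations until $\psi=\psi^\star$.

The question is: *What is the most direct way to bound $\mathbb E\tau$?* A proof at full strength has two obligations: (i) it must allow arbitrary positive weights, equal ones included, and (ii) its bound must be linear in $K$.

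Two very short arguments are known, and each misses one obligation. Tracking the score deficit gives a bound that grows with the ratio of the largest weight to the smallest (see [2]), which misses (i). Counting wrong locations, and treating selection pessimistically, works when a mutation breaks at most $c<1$ locations on average [10, Theorem 8]; this pessimistic view goes back to Jansen [8]. It loses a factor $1/(1-c)$. Here $c=1-1/K$, so it misses (ii).

The remaining arguments were developed for bit strings. Droste, Jansen and Wegener [5] counted errors in the heavier half twice, and He and Yao [6] recast that idea as drift analysis. Jägersküpper [7] used an invariant of the distribution of the current solution. Witt [12] adapted the potential to the weights, and Lengler and Steger [10] divided the run into two phases. The closest to the present work is the multiplicative drift proof of Doerr, Johannsen and Winzen [2, Lemma 5]. Kötzing's exposition [9, Theorem 3.5] avoids one of its cases by assuming distinct weights. Work on larger alphabets [4] treats the different scores $\sum_\ell w_\ell x_\ell$ with integer $x_\ell$.

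This paper borrows the costs 1 and 2 from [5], pessimism about selection from [8, 10], and the rule that equal weights get equal costs from [12]. Its last step is the multiplicative drift argument of [2], in the form given by Doerr and Goldberg [1]. Its own contribution is a shorter one-step estimate. The pessimistic bound is given one extra term, and the doubled set is made small enough for that term to pay for it.

## 3 Convergence by Counting Errors

This section describes one mutation, defines the error count, and states the runtime bounds. No outside result is needed beyond elementary probability.

### 3.1 Decomposition into repairs and breaks

Fix a submapping, and let $S$ be its set of wrong locations. Let $A\subseteq S$ be the set that the mutation *repairs*, and let $B$ be the set of correct locations that it *breaks*. Independently, each wrong location enters $A$ with probability $1/(Kn)$, and each correct location enters $B$ with probability at most $1/n$.

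Write $w(X)$ for the total weight of a set $X$. The offspring is accepted if $w(A)>w(B)$ and rejected if $w(A)<w(B)$.

### 3.2 Reweighting by two costs

Let $\theta$ be the $\lceil n/5\rceil$-th largest weight of the submapping, counted with multiplicity. Call a location *heavy* if its weight is above $\theta$, and *light* if its weight is below $\theta$. At most $n/5$ locations are heavy, and at most $4n/5$ are light.

A heavy location costs 2, and every other location costs 1. Write $g(X)$ for the total cost of $X$. All $n$ locations together cost at most $6n/5$.

### 3.3 From contraction to runtime

Suppose that $\Phi_t\ge0$ is at least 1 whenever $\tau>t$. Suppose also that $\Phi_0\le M$ and $\mathbb E\Phi_{t+1}\le(1-\delta)\mathbb E\Phi_t$, where $M\ge1$ and $0<\delta<1$. Markov's inequality gives $\Pr(\tau>t)\le M(1-\delta)^t$. Bound the first $\lceil(\ln M)/\delta\rceil$ of these probabilities by 1, and sum the rest as a geometric series:

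$$\mathbb E\tau=\sum_{t\ge0}\Pr(\tau>t)\le 1+\frac{1+\ln M}{\delta}. \tag{2}$$

Taking $\Phi_t$ to be the cost of all wrong locations gives the main result (proof in S.1):

**Theorem 3.1.** *For all positive weights, every initial mapping and every tie-breaking rule, the decomposed $K$-valued (1+1)-EA satisfies*

$$\mathbb E\tau\le 15K\frac LD(\ln L+2).$$

When $1<D<L$, both $n$ and $D$ are at least 2, so

$$\log_2L=\log_2n+\log_2D\le2\log_2n\,\log_2D,$$

and Eq. 1 follows. At $D=1$ and $D=L$, the expression in Eq. 1 vanishes. The intended bounds, listed in [11, Table 1], follow as well (Table 1). For $K\ge2$, the order of the new bound cannot be improved (proof in S.3).

| Decomposition | $D=1$ | $1<D<L$ | $D=L$ |
|---|---|---|---|
| Bound in [11] | $O(KL\log L)$ | $O\big(\frac{KL}{D}\log\frac LD\log D\big)$ | $O(K\log L)$ |
| Worst-case time, this paper | $\Theta(KL\log L)$ | $\Theta\big(\frac{KL}{D}\log L\big)$ | $\Theta(K\log L)$ |

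**Table 1:** *Expected time for $K,L\ge2$.* Splitting the mapping into $D$ parts gives a speed-up of order $D$.

The second theorem of [11] concerns a variant with $D=L$. Every location starts with its own module (*pessimistic initialization*), and the first module is the target everywhere. In each iteration, each location independently draws a candidate with probability proportional to that module's current usage (*proportional sampling*). Applying Eq. 2 to the ratio of wrong to correct locations gives the following result (proof in S.2):

**Theorem 3.2.** *With $D=L$, pessimistic initialization and proportional sampling, $\mathbb E\tau\le 8\ln L+5$.*

## 4 Comparisons

This section identifies the steps that the proof removes, and explains the choices that remain.

### 4.1 Comparison across proofs

The estimate in S.1 uses the repair probability only when it averages over $A$. With $1/n$ in place of $1/(Kn)$, it therefore proves the classical $O(n\log n)$ bound for bit strings. It can thus be compared directly with the earlier proofs of that bound (Table 2).

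| | Witt [12, Theorem 4] | Doerr et al. [2, Lemma 5] | This paper |
|---|---|---|---|
| Costs | Recursive, with geometric caps | $1+i/n$ at rank $i$ | 1 or 2 |
| Cases | Indexed by the heaviest repair, then split at a capping index | Number of repairs, then repaired rank, then tied rank | $g(A)=0$, $g(A)=1$, $g(A)\ge2$ |
| Selection | Conditions on a relaxed acceptance event | Bounds break probabilities conditioned on acceptance | Bounded outcome by outcome |
| Equal weights | Built into the recursion | Losses summed and offset against gains | Contribute zero |
| Sums over ranks | Geometric | Two arithmetic sums | None |

**Table 2:** *Ingredients of the one-step estimate.* Theorem and lemma numbers refer to the arXiv versions.

The passage from one submapping to $D$ is also shorter than in [11]. Costs are simply added, so neither independence between submappings nor a formula for an expected maximum is needed.

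### 4.2 Ablations

*No doubling.* Suppose that one location is wrong and that it outweighs all the others together, as in an example from [2]. The expected drop in the plain error count is then

$$\frac1{Kn}\Big(1-\big(1-\tfrac1n\big)\big(1-\tfrac1K\big)\Big)\le\frac1{Kn}\Big(\frac1n+\frac1K\Big).$$

This is too small when $n$ and $K$ are both large, so a single cost does not suffice.

*Doubling half of the locations, as in [5].* The extra term in Eq. 4 below is only guaranteed to contribute $1/e$. Doubling a fraction $\varepsilon$ of the locations adds up to $\varepsilon$ to the expected damage. The direct estimate therefore fails at $\varepsilon=1/2$ and succeeds at $\varepsilon=1/5$.

## 5 Discussion and Future Work

The price of brevity is the constant. For bit strings, the argument gives the leading constant 15, whereas [2, Lemma 5] gives $4e$ and [12] gives the optimal $e$. The argument also uses the mutation rate of the original algorithm, and it does not cover large multiples of that rate as [12] does.

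Like the theorems of [11], the results concern fixed linear scores. In MUiR itself, the scores change as the modules are trained. The proof uses very little about the weights, which makes it a natural starting point for studying that setting.

## 6 Conclusion

The convergence theorem for the decomposed $K$-valued (1+1)-EA follows from counting its heaviest errors twice and taking expectations in a pointwise inequality. The same count determines the worst-case order of the runtime at every level of decomposition.

## S Supplemental Material

### S.1 Proof of Theorem 3.1

*The decomposed $K$-valued (1+1)-EA satisfies $\mathbb E\tau\le15Kn(\ln L+2)$, where $n=L/D$.*

*Proof.* Fix a submapping and the history so far. Let $\Delta$ be the decrease of $g(S)$ in the next iteration. Thus $\Delta=g(A)-g(B)$ if the offspring is accepted, and $\Delta=0$ otherwise. The claim is that

$$\mathbb E[\Delta\mid A]\ge g(A)/15. \tag{3}$$

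If $A=\emptyset$, then $S$ does not change and both sides vanish. So fix $A\neq\emptyset$, which does not affect the distribution of $B$. At most $n-1$ locations can break, so $\Pr(B=\emptyset)\ge(1-1/n)^{n-1}\ge1/3$. (For $n=1$, this probability is 1.)

Every outcome satisfies

$$\Delta\ \ge\ 1-g(B)+\big(g(A)-1\big)\,I(B=\emptyset). \tag{4}$$

Indeed, if $B=\emptyset$, the offspring is accepted and both sides equal $g(A)$. Otherwise, both $0$ and $g(A)-g(B)$ are at least $1-g(B)$.

*Case $g(A)\ge2$.* Since $\mathbb E\,g(B)\le6/5$, Eq. 4 gives

$$\mathbb E[\Delta\mid A]\ \ge\ -\frac15+\frac{g(A)-1}{3}\ \ge\ \frac{g(A)}{15}.$$

*Case $g(A)=1$.* Now $w(A)\le\theta$. If a location of weight at least $\theta$ breaks, the offspring can be accepted only when $B$ is a single location of weight exactly $\theta$. Such a location costs 1, so $\Delta=0$ whether or not the offspring is accepted. With probability at least $1/3$, no location of weight at least $\theta$ breaks. This event is independent of the light locations, of which at most $4/5$ break on average. Applying Eq. 4 on this event gives

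$$\mathbb E[\Delta\mid A]\ \ge\ \frac13\Big(1-\frac45\Big)=\frac1{15}.$$

This proves Eq. 3. Averaging over $A$, with $\mathbb E\,g(A)=g(S)/(Kn)$, gives $\mathbb E\Delta\ge g(S)/(15Kn)$.

Finally, let $\Phi_t$ be the sum of $g(S)$ over all submappings after $t$ iterations. By linearity of expectation, Eq. 2 applies with $\delta=1/(15Kn)$ and $M=6L/5$. Hence

$$\mathbb E\tau\le1+15Kn\big(1+\ln(6L/5)\big)\le15Kn(\ln L+2). \qquad\blacksquare$$

### S.2 Proof of Theorem 3.2

*With $D=L$, pessimistic initialization and proportional sampling, $\mathbb E\tau\le8\ln L+5$.*

This process is pull rumor spreading on a complete graph, for which sharper estimates are known [3]. The argument in [11] iterates the conditional mean $W\mapsto W^2/L$ of the number $W$ of wrong locations. By convexity, that iteration bounds the expected number from below rather than above, so the following proof also accounts for the variance.

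*Proof.* Suppose that $R\ge1$ locations are correct, and put $W=L-R$ and $u=W/L$. Correct locations stay correct, and each wrong one independently becomes correct with probability $R/L$. The next count $R'\ge R$ therefore has mean $\mu=R(1+u)$ and variance $Ru^2$. Taking expectations in the identity

$$\frac1{R'}=\frac{2\mu-R'}{\mu^2}+\frac{(R'-\mu)^2}{\mu^2R'}$$

gives $\mathbb E[1/R']\le1/\mu+u^2/\mu^2$. Since $L-\mu=Lu^2=Wu$,

$$\mathbb E\Big[\frac{L-R'}{R'}\Big]\le\frac{Wu}{\mu}+\frac{Wu}{\mu^2}=\frac WR\Big(\frac{u}{1+u}+\frac{u}{R(1+u)^2}\Big)\le\Big(\frac12+\frac14\Big)\frac WR .$$

Apply Eq. 2 to $\Phi=LW/R$, with $M=L^2$ and $\delta=1/4$. $\blacksquare$

### S.3 Tightness of Theorem 3.1

*If $K\ge2$ and $m\ge1$ locations are initially wrong, then $\mathbb E\tau\ge(Kn-1)\ln(m+1)$. Taking $m=L$ gives the lower bounds in Table 1.*

*Proof.* This is the usual coupon collector argument. Each initially wrong location must draw its target at least once. The waiting times for these draws are independent and geometric, with parameter $p=1/(Kn)$. Each is distributed as the ceiling of an exponential variable of rate

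$$\rho=-\ln(1-p)\le\frac{p}{1-p}=\frac1{Kn-1}.$$

The maximum of $m$ independent such exponentials has mean $\rho^{-1}\sum_{j=1}^m1/j\ge(Kn-1)\ln(m+1)$. $\blacksquare$
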